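# Control Kernels of Regulatory Networks with Fixed Wiring and Random Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean regulatory network can be steered to a fixed point by pinning some of its genes. A smallest sufficient set, called a control kernel, is inapproximable in the worst case, yet in curated models its size is close to the logarithm of the number of attractors. In this paper, we study kernels when the signed wiring diagram is arbitrary and only the update rules are random. We assume that the rules are independent and that the mean of each is affine in its inputs. This covers nested canalyzing rules with uniformly random canalyzed outputs, and threshold rules with uniformly random thresholds. Convergence is required under all transmission delays, which is equivalent to synchronous convergence when there is no negative cycle.

We prove that the expected kernel size is at least an explicit weighted count $c$ of cycles, and we give a polynomial-time algorithm that pins $O(\sqrt{n\max\{c,1\}})$ of the $n$ nodes in expectation. If the network is *damped*, meaning that an associated matrix has spectral radius at most $1-\gamma$, the algorithm is within a factor $O(1/\gamma)$ of the global optimum in expectation, independently of $n$. Nested canalyzing rules with bounded in-degree and a random default value are always damped. Finally, we prove a logarithmic law for damped networks without negative cycles. The kernel size, averaged over networks and their fixed points, lies between $\log_2 Z$ and $(2/\gamma)\log_2 Z$, where $Z$ is the expected number of fixed points.

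## I. Introduction

Cell types and disease states are commonly modeled as attractors of a Boolean network. An intervention holds a set of genes at their values in a desired attractor, and it succeeds if the other genes follow from every initial state. Since few genes can be manipulated at once, one wants a successful set of minimum size, known as a control kernel [2].

Clark, Lee, Alomair, Bushnell and Poovendran [1] showed that this minimum cannot be approximated unless P = NP. They proposed a sufficient condition based on target set selection (TSS), and sought algorithms for threshold and nested canalyzing rules. For nested canalyzing rules they obtained a factor $(\log n)^2$. That factor is measured against the best set satisfying a further restriction of their condition, so it gives no bound relative to the kernel itself.

The empirical picture is much more favorable. Borriello and Daniels [3], [4] found that the mean kernel size in curated models is close to $\log_2$ of the number of attractors, regardless of the number of genes. This law fails in the worst case, even for nested canalyzing rules with only activating edges. If every node is the AND of all the others, there are two fixed points, and one of them needs $n-1$ pins.

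In this paper, we show that both approximability and the logarithmic law are recovered in a model with adversarial wiring and random logic. The graph, its signs, the ranking or weights of the regulators, and the desired fixed point are arbitrary. The rules are drawn independently, and the mean of each is affine in its inputs. Kernels are required to work under all delays. Our contributions in this model are the following.

- We associate with the desired fixed point a random graph in which each node points to at most one regulator. We prove that the kernel size stochastically dominates the number of cycles in this graph.
- We analyze an algorithm that pins nodes at random with PageRank-type probabilities. If the matrix of pointer probabilities has spectral radius $\rho<1$, the expected output size is within a factor arbitrarily close to $1/(1-\rho)$ of the expected global optimum. For nested canalyzing rules as defined in [1], with in-degree at most $d$, the factor is at most $2^{d+1}$.
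- With no spectral assumption, we prove that the expected kernel size is $o(n)$ if and only if the expected number of pointer cycles is $o(n)$.
- For damped networks without negative cycles, we prove the logarithmic law in terms of the expected number of fixed points, with constants independent of $n$.

Section II discusses related work, and Section III defines the model. Section IV gives the lower bound and the algorithm. Section V proves the logarithmic law. Section VI examines the assumptions through examples, and Section VII concludes.

## II. Related Work

Pinning a feedback vertex set suffices for every choice of rules [5]. Smaller sets can be found from stable motifs [6] or from the TSS condition of [1], and the special role of positive cycles is studied in [7]. Newby, Zañudo and Albert [8] observed numerically that random-walk centralities identify good control nodes. These works do not give polynomial-time approximations of the kernel. With worst-case thresholds, TSS is hard to approximate within polylogarithmic factors under a standard complexity assumption [9]. The special case of AND rules is the directed feedback vertex set problem, which a recent preprint shows to be NP-hard to approximate within any constant [10].

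The logarithmic law is supported in [3], [4] by computation and heuristic arguments. Hou et al. [11] derived a logarithmic scaling for one-step interventions under simplifying assumptions on the basins. On randomly wired networks, attractors have been related to those of one-input networks [12] and to short cycles [13]. Our reduction to one-input networks is in this spirit, but it holds on every finite graph.

Several of our tools are known:

- The pointer graph is the live-edge graph of Kempe, Kleinberg and Tardos [14]. Lemma 3 is their coupling, with seeds added in stages as in [15].
- A fair choice between AND and OR acts as an average, as in random-turn games [16].
- For threshold rules, the determinant in Corollary 1 is essentially the count of recurrent sandpiles or parking functions [17], [18].
- Random orders were used for TSS in [19], and cuts in trees were analyzed through records in [20].
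- Replacing one random coordinate at a time is a standard comparison method; see [21].
- Proposition 1(a) is a version of the exactness of ternary simulation [22].

The live-edge coupling describes one growing sequence of pinned sets. It does not describe the optimum, which is selected after all rules are known. Our main new steps are the comparison that bounds this optimum (Proposition 2), the matching analysis of the algorithm, and the logarithmic law.

## III. Model and Background

This section defines the rule ensembles and relates convergence to target sets.

### A. Regulatory Network Model

Let $G=(V,E)$ be a directed graph on $n$ nodes, with self-loops allowed. Each edge $(j,i)$ is activating or inhibiting. Its *literal* $y_{ij}(x)$ is $x_j$ in the first case and $1-x_j$ in the second. A directed cycle is *negative* if it has an odd number of inhibiting edges, and *positive* otherwise. The rule $f_i:\{0,1\}^V\to\{0,1\}$ is a nondecreasing function of the literals of the edges entering $i$.

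**Definition 1.** A random network $f=(f_i)_{i\in V}$ is an *additive ensemble* if its rules are independent and each $\Pr[f_i(x)=1]$ is an affine function of the literals.

By monotonicity, there are then coefficients $\alpha_{ij}\ge0$ such that

$$\Pr[f_i(x)=b]=\kappa_i^b+\sum_{j:\,y_{ij}(x)=b}\alpha_{ij},\qquad b\in\{0,1\}. \tag{1}$$

Here $\kappa_i^b=\Pr[f_i\equiv b]$, and $\kappa_i^0+\kappa_i^1+\sum_j\alpha_{ij}=1$. Both classes of dynamics considered in [1] give additive ensembles.

*Threshold dynamics.* Let $f_i(x)=1$ if and only if $\sum_j a_{ij}x_j\ge\tau_i$, where the real weights $a_{ij}$ are fixed and have the signs of their edges. Draw $\tau_i$ uniformly from an interval of length $L_i$ containing the range of the sum. Then (1) holds with $\alpha_{ij}=|a_{ij}|/L_i$.

*Nested canalyzing dynamics.* Fix a ranking $j_1,\dots,j_d$ of the regulators of $i$. The rule outputs $a_l$ for the first $l$ with $x_{j_l}=b_l$, and outputs a default value $a_{d+1}$ if there is no such $l$. The edge from $j_l$ is activating when $a_l=b_l$ and inhibiting otherwise. Draw $a_1,\dots,a_{d+1}$ uniformly and independently, and let the given signs determine the $b_l$.

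The condition $x_{j_l}=b_l$ is equivalent to $y_{ij_l}(x)=a_l$. For fixed $x$, these conditions hold independently with probability $1/2$. The first one to hold has index $l$ with probability $2^{-l}$, and the output is then $y_{ij_l}(x)$. Thus (1) holds with

$$\alpha_{ij_l}=2^{-l},\qquad \kappa_i^0=\kappa_i^1=2^{-d-1}. \tag{2}$$

If one imposes $a_{d+1}\ne a_d$, the ensemble is still additive, with $\alpha_{ij_d}=2^{-(d-1)}$ and $\kappa_i^b=0$. Both distributions are uniform over parameters, which differs from being uniform over distinct functions [23].

### B. Convergence and Target Sets

Let $x^*$ be a fixed point of $f$. Pinning $S$ sets $x_i(t)=x_i^*$ for all $i\in S$ and $t\ge0$. In a *delayed execution*, the other nodes obey

$$x_i(t+1)=f_i\big((x_j(s_{ij}(t)))_{j}\big),\qquad 0\le s_{ij}(t)\le t,\qquad s_{ij}(t)\to\infty .$$

The synchronous execution has $s_{ij}(t)=t$.

A set $A$ *forces* $i$ if $f_i(x)=x_i^*$ whenever $x_A=x_A^*$. The closure $\operatorname{cl}(S)$ is obtained from $S$ by repeatedly adding nodes forced by the current set. We call $S$ a *target set* if $\operatorname{cl}(S)=V$.

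**Proposition 1.**

(a) $S$ is a target set if and only if every delayed execution, from every initial state, converges to $x^*$.

(b) If $G$ has no negative cycle, then $S$ is a target set if and only if the synchronous execution converges to $x^*$ from every initial state.

*Proof.* If $S$ is a target set, induction along the order of addition shows that every node eventually stays at its desired value.

Suppose that $A=\operatorname{cl}(S)\neq V$, and let $U=V\setminus A$. Every execution that starts in the subcube $Q=\{x:x_A=x_A^*\}$ remains there. For each $i\in U$, the rule $f_i$ takes both values on $Q$.

For (a), start from the point of $Q$ that differs from $x^*$ on all of $U$, and run synchronously. If $x^*$ is never reached, we are done. Otherwise it is reached at a time $t_0$, and $x(0)$ and $x(t_0)$ are complementary on $U$. By reading each input at one of these two times, a node can be presented with any point of $Q$. We can therefore flip every node of $U$ in the next step. The two latest states are again complementary on $U$, so the same construction applied to them gives a permanent oscillation.

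For (b), let $K$ be a strongly connected component of $G[U]$ that receives no edge from $U\setminus K$. All closed walks in $K$ are positive, so the sign of a walk from a chosen root to a node depends only on that node. Complement the variables for which this sign is negative. On $Q$, each $f_i$ with $i\in K$ is now a nondecreasing, nonconstant function of $x_K$. Hence both $x_K\equiv0$ and $x_K\equiv1$ persist forever, and one of them differs from $x_K^*$. ∎

We write $k=k(f,x^*)$ for the minimum size of a target set and call it the *kernel size*. It equals the synchronous optimum of [1]–[4] when there is no negative cycle. In general it is an upper bound on that optimum.

## IV. Input Selection Problem Formulation

This section maps the problem to a random pointer graph, proves a lower bound on $k$, and gives an algorithm that matches the bound up to a constant under damping.

### A. Problem Formulation

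Fix an additive ensemble and a state $x^*$ with $\Pr[f(x^*)=x^*]>0$. Throughout this section, $f$ is conditioned on $f(x^*)=x^*$. The rules remain independent. The goal is to find a target set whose size is close to the optimum $k$ for the realized rules.

Call an edge $(j,i)$ *consistent* if $y_{ij}(x^*)=x_i^*$. These are the edges retained in the TSS construction of [1], and every cycle of consistent edges is positive. Let $p_i$ be the unconditioned probability that $f_i(x^*)=x_i^*$, and define

$$W_{ij}=\begin{cases}\alpha_{ij}/p_i,&(j,i)\text{ is a consistent edge},\\0,&\text{otherwise.}\end{cases}$$

Row $i$ of $W$ sums to $1-\kappa_i^{x_i^*}/p_i$, so the spectral radius $\rho$ of $W$ is at most $1$.

A cyclic sequence $C=(i_1,\dots,i_\ell)$ of distinct nodes, with $\ell\ge1$ and taken up to rotation, has weight $w(C)=W_{i_1i_2}\cdots W_{i_\ell i_1}$. The *cycle weight* of the instance is

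$$c=\sum_C w(C).$$

### B. Mapping to a Pointer Graph

Let $\mathcal F_i$ be the family of sets that force $i$. It is closed under taking supersets.

**Lemma 1.** For every $i\in V$ and $A\subseteq V$,

$$\Pr[A\in\mathcal F_i]=1-\sum_{j\notin A}W_{ij}. \tag{3}$$

*Proof.* Choose $x$ to agree with $x^*$ on $A$ and to have $y_{ij}(x)=1-x_i^*$ for every regulator $j\notin A$. By monotonicity, $A$ forces $i$ if and only if $f_i(x)=x_i^*$. This event implies $f_i(x^*)=x_i^*$. By (1), its unconditioned probability is $p_i$ minus the sum of $\alpha_{ij}$ over consistent edges with $j\notin A$. Dividing by $p_i$ gives (3). ∎

Call any collection of independent, upward closed random families satisfying (3) a *forcing system*. Closures, target sets and $k$ are defined for every such system.

One example is the *pointer system*. Independently for each $i$, set $\varphi(i)=j$ with probability $W_{ij}$, and set $\varphi(i)=\bot$ with the remaining probability. A set $A$ forces $i$ when $\varphi(i)\in A\cup\{\bot\}$. Let $N$ be the number of cycles of $\varphi$.

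**Lemma 2.** In the pointer system, $S$ is a target set if and only if it meets every cycle of $\varphi$. Consequently $k=N$ in this system. Moreover, $\mathbb E N=c$ and

$$\mathbb E(1+\eta)^N=\sum_{\mathcal C}\prod_{C\in\mathcal C}\eta\,w(C),\qquad\quad \mathbb E s^N\le e^{(s-1)c}\quad(s\ge0), \tag{4}$$

where $\mathcal C$ ranges over families of vertex-disjoint cycles, including the empty family.

*Proof.* The closure of $S$ consists of the nodes $v$ whose sequence $v,\varphi(v),\varphi^2(v),\dots$ meets $S\cup\{\bot\}$. Distinct cycles of $\varphi$ are disjoint, and a disjoint family $\mathcal C$ is present with probability $\prod_{C\in\mathcal C}w(C)$. This proves everything except the inequality.

For $s\ge1$, take $\eta=s-1$ and bound the sum in (4) by $\prod_C(1+\eta w(C))\le e^{\eta c}$.

For $s<1$, mark each possible cycle independently with probability $1-s$. Let $B_C$ be the event that $C$ is present and marked. This event excludes $B_{C'}$ whenever $C'\ne C$ meets $C$. It is independent of the collection of events $B_{C'}$ with $C'$ disjoint from $C$. Hence, if $D$ is the event that none of some specified other $B_{C'}$ occurs, then $\Pr[B_C\cap D]\ge\Pr[B_C]\Pr[D]$. By induction,

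$$\mathbb E s^N=\Pr[\text{no }B_C\text{ occurs}]\le\prod_C\big(1-(1-s)w(C)\big)\le e^{(s-1)c}.\qquad∎$$

**Lemma 3.** Fix an ordering of $V$. Scan the nodes in this order, and pin each node that lies outside the closure of the earlier pins. The resulting set has the same distribution in every forcing system with matrix $W$. So does $\operatorname{cl}(S)$, for each fixed $S$.

*Proof.* Start with $A_0=\emptyset$. Given $A_t\ne V$, ask for each $i\notin A_t$ whether $A_t\in\mathcal F_i$. Add all nodes with a positive answer. If there are none, pin and add the first node outside $A_t$.

A possible transcript of answers determines a chain $A_0\subset A_1\subset\cdots$. Since $\mathcal F_i$ is upward closed, the answers concerning $i$ amount to one of the events

$$\{A_t\notin\mathcal F_i\},\qquad\{A_0\in\mathcal F_i\},\qquad\{A_t\in\mathcal F_i\}\setminus\{A_{t-1}\in\mathcal F_i\}.$$

The probability of each is determined by (3), and the probability of the transcript is their product over $i$. For the second claim, start with $A_0=S$ and stop when there is no positive answer. ∎

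The paper [1] closes by asking how to count minimum-size input sets. In our model, the expected number of target sets of each given size has a closed form.

**Corollary 1.** A fixed set $S$ is a target set with probability $\det(I-W)_{V\setminus S}$, the principal minor indexed by $V\setminus S$. Hence

$$\mathbb E\sum_{S\text{ a target set}}z^{|S|}=\det\big((1+z)I-W\big).$$

*Proof.* By Lemmas 2 and 3, we need the probability that $\varphi$ has no cycle in $V\setminus S$. Inclusion-exclusion gives $\sum_{\mathcal C}\prod_{C\in\mathcal C}(-w(C))$, over disjoint families in $V\setminus S$. This is the Leibniz expansion of the minor. The second identity is the expansion of $\det(zI+(I-W))$ in principal minors. ∎

### C. A Lower Bound on the Global Optimum

The distribution of $k$ is not determined by $W$, because minimizing over $S$ involves sets that are not nested. The next result shows that the pointer system is the easiest forcing system to control.

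**Proposition 2.** In every forcing system with matrix $W$, we have $\Pr[k\le t]\le\Pr[N\le t]$ for all $t$. In particular, $\mathbb E k\ge c$.

*Proof.* Replace the families by independent pointer families, one node at a time. By Lemma 2, it suffices to show that no replacement decreases $\Pr[k\le t]$.

Consider the replacement at $i$, and condition on all other families. For $S\subseteq V\setminus\{i\}$, let $\operatorname{cl}'(S)$ be the closure computed without ever adding $i$. Let $m$ be the least size of such a set $S$ for which $S\cup\{i\}$ is a target set, and let $\mathcal S$ be the nonempty family of minimizers. None of $\operatorname{cl}'$, $m$ and $\mathcal S$ depends on $\mathcal F_i$.

Every target set has at least $m$ nodes other than $i$, so $k\in\{m,m+1\}$. A target set of size $m$ must belong to $\mathcal S$. A member $S$ of $\mathcal S$ is a target set exactly when $\operatorname{cl}'(S)$ forces $i$. Therefore

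$$k=m\iff \operatorname{cl}'(S)\in\mathcal F_i\ \text{ for some }S\in\mathcal S.$$

Set $A=\bigcup_{S\in\mathcal S}\operatorname{cl}'(S)$. By upward closure and (3),

$$\Pr[k=m]\le\Pr[A\in\mathcal F_i]=1-\sum_{j\notin A}W_{ij}.$$

For a pointer family, a union of one or more sets forces $i$ exactly when one of those sets does. The pointer family thus attains equality, which proves the claim. ∎

### D. Input Selection Algorithm

For $r>\rho$, define the row vector

$$\mu=\mathbf 1^{T}(rI-W)^{-1}=\sum_{t\ge0}r^{-t-1}\mathbf 1^TW^t.$$

Its entries are positive, and $\mu W=r\mu-\mathbf 1^T$. Hence

$$\mu W^t\le r^t\mu\quad\text{entrywise, for all }t\ge0. \tag{5}$$

We write $\mu(A)=\sum_{v\in A}\mu_v$, and use the same notation for other vectors.

> **Algorithm 1.** Input: rules $f$, fixed point $x^*$, matrix $W$, and $r$ with $\rho<r\le1+1/n$.
>
> 1. Compute $\mu$. Set $S\leftarrow\emptyset$ and $A\leftarrow\operatorname{cl}(\emptyset)$.
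> 2. While $A\ne V$, choose $v\notin A$ with probability $\mu_v/\mu(V\setminus A)$. Set $S\leftarrow S\cup\{v\}$ and $A\leftarrow\operatorname{cl}(A\cup\{v\})$.
> 3. Return $S$.

The output is always a target set. By the proof of Lemma 1, each forcing test is one evaluation of a rule. The algorithm therefore needs one linear solve and $O(n+|E|)$ rule evaluations.

For the analysis, give each node $v$ an independent exponential clock of rate $\mu_v$. By memorylessness, Algorithm 1 is equivalent to the scan of Lemma 3 in order of increasing clocks. We may thus compute the distribution of $S$ in the pointer system.

Let $R_v$ be the set of nodes in the sequence $v,\varphi(v),\dots$. Call $v$ *alive* if this sequence ends in a cycle. By the description of closures in Lemma 2,

$$v\in S\iff v\text{ is alive and has the smallest clock in }R_v. \tag{6}$$

**Lemma 4.** For every integer $1\le T\le n$, we have $\mathbb E|S|\le e(Tc+n/T)$. If $r<1$, then also $\mathbb E|S|\le c/(1-r)$.

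*Proof.* By (6),

$$\mathbb E|S|=\mathbb E\sum_{v\text{ alive}}\frac{\mu_v}{\mu(R_v)}.$$

Fix a cycle $C$ and $t\ge0$. The probability that $C$ is present and that the sequence from $v$ first reaches it after $t$ steps is at most $w(C)\sum_{u\in C}(W^t)_{vu}$. On this event, $\mu(R_v)\ge\mu(C)$. By (5), the pair $(C,t)$ contributes at most

$$w(C)\,\frac{(\mu W^t)(C)}{\mu(C)}\le w(C)\,r^t.$$

Summing over $C$ and $t$ gives the bound for $r<1$.

In general, $r^t\le e$ for $t\le n$. Alive nodes with $|R_v|\le T$ have $t<T$, so they contribute at most $eTc$. If $|R_v|>T$, the nodes $\varphi^t(v)$ with $0\le t<T$ are distinct, and the Cauchy–Schwarz inequality gives

$$\frac1{\mu(R_v)}\le\frac1{T^2}\sum_{t<T}\frac1{\mu_{\varphi^t(v)}}.$$

For $t<T$, the probability that $|R_v|>T$ and $\varphi^t(v)=u$ is at most $(W^t)_{vu}$. These nodes therefore contribute at most

$$\frac1{T^2}\sum_{t<T}\sum_u\frac{(\mu W^t)_u}{\mu_u}\le\frac{en}{T}.\qquad∎$$

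To treat all fixed points at once in Section V, we also need an exponential moment.

**Lemma 5.** If $r<1$, then $\mathbb E\,e^{(1-r)|S|/2}\le\mathbb E\,2^N$.

*Proof.* By (6), each cycle $C$ of $\varphi$ contains exactly one pin. Let $Y_C$ count the pins outside $C$ whose sequences end in $C$, and let $b=r/(1-r)$. We claim that, for every disjoint family $\mathcal C$ and all integers $t_C\ge0$,

$$\mathbb E\Big[\mathbf 1\{\mathcal C\text{ is present}\}\prod_{C\in\mathcal C}\binom{Y_C}{t_C}\Big]\le\prod_{C\in\mathcal C}w(C)\,b^{t_C}. \tag{7}$$

For each $C$, list the chosen pins as $v_1,\dots,v_{t_C}$ in order of *decreasing* clock. Put $K_0=C$ and $K_s=K_{s-1}\cup R_{v_s}$. By (6), $v_s$ has the smallest clock in $K_s$, and $v_s\notin K_{s-1}$. Thus $K_s$ is obtained from $K_{s-1}$ by attaching a pointer path $P_s$ of positive length that starts at $v_s$. The sets built for different cycles are disjoint.

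Fix a possible list of these paths, and let $w(P_s)$ be the product of the entries of $W$ along $P_s$. The required pointers occur with probability $\prod_C\big(w(C)\prod_s w(P_s)\big)$.

Conditioned on $v_s$ having the smallest clock in $K_s$, the order of the clocks in $K_{s-1}$ retains its original distribution, by memorylessness. The clock conditions therefore have probability

$$\prod_C\prod_s\frac{\mu_{v_s}}{\mu(K_s)}\le\prod_C\prod_s\frac{\mu_{v_s}}{\mu(K_{s-1})}.$$

For fixed $K_{s-1}$, inequality (5) gives

$$\sum_{v_s,P_s}\mu_{v_s}w(P_s)\le\sum_{h\ge1}(\mu W^h)(K_{s-1})\le b\,\mu(K_{s-1}).$$

Drop the disjointness requirement between different cycles, and sum over the paths from last to first. This proves (7).

Now let $a=(1-r)/(1+r)$, so that $1+a=2/(1+r)$ and $ab=r/(1+r)$. We have

$$(1+a)^{|S|}=\prod_{C\text{ present}}\Big(1+a+(1+a)\sum_{t\ge1}\binom{Y_C}{t}a^t\Big).$$

Expand the product according to the family $\mathcal C$ of factors from which the initial $1$ is not selected. By (7), its expectation is at most $\sum_{\mathcal C}\prod_{C\in\mathcal C}\eta\,w(C)$, where

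$$\eta=a+(1+a)\frac{ab}{1-ab}=1.$$

By (4), this sum equals $\mathbb E2^N$. Finally, $\ln(1+a)=-\ln\big(1-\tfrac{1-r}{2}\big)\ge(1-r)/2$. ∎

**Theorem 1.** Let $f$ be drawn from an additive ensemble on any signed graph, conditioned on $f(x^*)=x^*$. Let $S$ be the output of Algorithm 1.

(a) For every admissible $r$,

$$c\le\mathbb Ek\le\mathbb E|S|\le9\sqrt{n\max\{c,1\}}.$$

In particular, along any sequence of instances, $\mathbb Ek=o(n)$ if and only if $c=o(n)$.

(b) If $\rho<r<1$, then

$$\mathbb E|S|\le\frac{c}{1-r}\le\frac{\mathbb Ek}{1-r}.$$

Moreover, for every $\delta\in(0,1)$, with probability at least $1-2\delta$ over the rules and the algorithm,

$$|S|\le\frac{3k+6\ln(1/\delta)}{1-r}.$$

*Proof.* The bounds on expectations follow from Proposition 2 and Lemma 4. For (a), put $\bar c=\max\{c,1\}\le n$ and take $T=\lceil\sqrt{n/\bar c}\,\rceil\le2\sqrt{n/\bar c}$. The resulting bound is $3e\sqrt{n\bar c}$.

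For the last claim, let $L=\ln(1/\delta)$. Proposition 2 and (4) give $\mathbb E2^{-k}\le e^{-c/2}$. Lemma 5 and (4) give $\mathbb Ee^{(1-r)|S|/2}\le e^c$. By Markov's inequality, each of the bounds

$$c\le2k\ln2+2L,\qquad(1-r)|S|\le2c+2L$$

fails with probability at most $\delta$. Combine them and use $4\ln2<3$. ∎

### E. Threshold and Nested Canalyzing Dynamics

Write $W(x)$ for the matrix associated with the desired state $x$.

**Definition 2.** For $\gamma\in(0,1]$, an additive ensemble is *$\gamma$-damped* if $W(x)$ has spectral radius at most $1-\gamma$ for every state $x$ that is fixed with positive probability.

The row sums of $W(x)$ show that it suffices to have $\kappa_i^0,\kappa_i^1\ge\gamma$ for all $i$. For threshold dynamics, this holds when the interval of $\tau_i$ extends beyond the range of the weighted sum by $\gamma L_i$ at each end. For nested canalyzing dynamics with a random default value, it follows from bounded in-degree.

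**Corollary 2.** Fix any signed graph of in-degree at most $d$, any ranking of each node's regulators, and any state $x^*$. Choose the canalyzed outputs and default values uniformly among the choices that make $x^*$ a fixed point. Then Algorithm 1 with $r=1-2^{-d-1}$ satisfies

$$\mathbb E|S|\le2^{d+1}\,\mathbb Ek.$$

*Proof.* By (2), $\kappa_i^b\ge2^{-d-1}$ and $0<p_i<1$. Every row sum of $W$ is therefore less than $r$, and Theorem 1(b) applies. ∎

## V. Generalization to All Fixed Points

We now remove the conditioning and consider all fixed points of the random network together. Define

$$Z=\mathbb E\,|\mathrm{Fix}(f)|,\qquad\quad \overline k=\frac1Z\;\mathbb E\sum_{x\in\mathrm{Fix}(f)}k(f,x)\quad(\text{when }Z>0).$$

Thus $\overline k$ is the mean kernel size obtained by sampling many networks and pooling their fixed points. Let $c_+$ be the sum, over the positive cycles of $G$, of the product of the coefficients $\alpha_{ij}$ along the cycle.

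**Theorem 2.** Let $f$ be drawn from a $\gamma$-damped additive ensemble.

(a) For every signed graph and every $\delta\in(0,1)$, with probability at least $1-\delta$, all fixed points $x$ of $f$ satisfy

$$k(f,x)\le\frac{6c_++2\ln(1/\delta)}{\gamma}.$$

(b) If $G$ has no negative cycle, then $c_+\le\log_2Z$ and

$$\log_2Z\ \le\ \overline k\ \le\ \frac2\gamma\log_2Z.$$

The lower bound in (b) holds without damping.

*Proof.* Define a random one-input network $g$ as follows. Independently for each $i$, let $g_i=y_{ij}$ with probability $\alpha_{ij}$, and let $g_i\equiv b$ with probability $\kappa_i^b$. Let $M$ be the number of cycles in its dependency graph, and let $M_+$ be the number of positive ones. The network $g$ has $2^M$ fixed points if all its cycles are positive, and none otherwise.

By (1), $f$ and $g$ fix a state $x$ with the same probability $\pi(x)$. Conditioned on $g(x)=x$, the dependency graph of $g$ is the pointer graph with matrix $W(x)$. Write $\mathbb E_x$ for expectation in the setting of Section IV with desired state $x$. For every function $h$, we obtain

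$$\sum_x\pi(x)\,\mathbb E_x h(N)=\mathbb E\big[\,|\mathrm{Fix}(g)|\,h(M)\big]. \tag{8}$$

For (a), apply Lemma 5, use $k\le|S|$, and let $r$ decrease to $1-\gamma$. Together with (8), this gives

$$\mathbb E\sum_{x\in\mathrm{Fix}(f)}e^{\gamma k(f,x)/2}\le\sum_x\pi(x)\,\mathbb E_x2^N\le\mathbb E\,4^{M_+}\le e^{3c_+}.$$

The last step is the expansion used for (4), with weights $\alpha$ and restricted to positive cycles. Markov's inequality proves (a).

For (b), all cycles are positive, so $Z=\mathbb E2^M$ and $c_+=\mathbb EM$. Jensen's inequality gives $c_+\le\log_2Z$. By Theorem 1, again with $r$ decreasing to $1-\gamma$,

$$\mathbb E_xN\le\mathbb E_xk\le\gamma^{-1}\mathbb E_xN,$$

and only the second inequality uses damping. Multiply by $\pi(x)$, sum over $x$, and apply (8):

$$\mathbb E[M2^M]\le Z\,\overline k\le\gamma^{-1}\,\mathbb E[M2^M]. \tag{9}$$

Convexity of $u\log_2u$ gives $\mathbb E[M2^M]\ge Z\log_2Z$, which proves the lower bound.

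For the upper bound, let $M_C$ count the cycles of $g$ that are disjoint from a given cycle $C$. It is independent of the event that $C$ is present, and on that event $M=1+M_C$. Since $M_C\le M$ always,

$$\mathbb E[M2^M]=\sum_C2\Pr[C\text{ is present}]\;\mathbb E2^{M_C}\le2Zc_+\le2Z\log_2Z.$$

Substituting in (9) completes the proof. ∎

In case (b), $k$ is exactly the synchronous kernel size studied in [3], [4], by Proposition 1. In addition, the asynchronous attractors of a network without negative cycles are its fixed points [24], so $Z$ is the expected number of such attractors. For the nested canalyzing ensemble (2), on any graph of in-degree at most $d$ without negative cycles, the law reads

$$\log_2Z\le\overline k\le2^{d+2}\log_2Z.$$

## VI. Examples

This section shows what can fail when damping, additivity, or the condition on negative cycles is removed.

### A. Undamped Networks

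Take the complete graph with self-loops and unit weights, with thresholds uniform on $\{1,\dots,n\}$. This ensemble is additive, with $\alpha_{ij}=1/n$.

Condition on any state $x$ being fixed. Let $Q$ be the larger of its two value classes, and put $m=|Q|\ge n/2$. A node $i\in Q$ is forced by $A$ exactly when $|A\cap Q|\ge t_i$, where the $t_i$ are independent and uniform on $\{1,\dots,m\}$. Let $h=\lfloor m/2\rfloor$. Each of the first $h$ nodes of $Q$ to enter the closure is either pinned or has $t_i\le h$. Hence

$$k\ge\max\{0,\,h-B\},\qquad B\sim\mathrm{Bin}(m,h/m).$$

The central limit theorem gives $\mathbb E_xk=\Omega(\sqrt n)$, uniformly in $x$.

For $x=\mathbf 1$, we have $c\le\sum_{\ell\le n}1/\ell\le1+\ln n$. Thus the upper bound of Theorem 1(a) is tight up to a factor $O(\sqrt{\log n})$. Its lower bound is attained by the one-input ensemble. Furthermore, $Z\le en$ by (4), while $\overline k=\Omega(\sqrt n)$. The logarithmic law therefore needs some form of damping.

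### B. Biased Logic

Let each node independently choose two distinct activating regulators uniformly at random. Let its rule be AND with probability $p$ and OR otherwise, and take $x^*=\mathbf 1$.

**Proposition 3.** If $p=1/2$, then $\mathbb Ek=O(\sqrt{n\log n})$. For every fixed $p>1/2$, we have $k=\Omega(n)$ with probability tending to $1$.

*Proof.* For $p=1/2$, the ensemble is additive on every wiring. Averaged over the wiring, $\varphi$ is a uniformly random map, so the mean of $c$ is at most $1+\ln n$. Apply Theorem 1(a) and Jensen's inequality.

For $p>1/2$, we use the exploration of [25]. Fix $S$ and process one node at a time. Choose the first unprocessed node that is pinned or forced by the processed set. If there is none, choose the first unprocessed node. Reveal an edge only when its source is processed. The unrevealed regulators are exchangeable among the unprocessed nodes. Hence the pairs of positions occupied by each node's regulators in the processing order are uniform, and are independent of each other and of the rules.

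Let $t=\lfloor n/2\rfloor$ and $\beta=(2p-1)/4$. The number of nodes forced by the first $t$ processed nodes is therefore $\mathrm{Bin}(n,q)$, with

$$q\le(1-p)+(2p-1)/4=\tfrac12-\beta.$$

If $S$ is a target set, this number is at least $t-|S|$. For $|S|\le\varepsilon n$ with $\varepsilon<\beta/2$, and for large $n$, Hoeffding's inequality bounds the probability of this event by $e^{-\beta^2n/2}$. For sufficiently small $\varepsilon>0$, a union bound over all such $S$ completes the proof. ∎

### C. Negative Cycles

Let $v$ and $v'$ both copy $u$, and let $f_u$ be $x_v\wedge\neg x_{v'}$ or $x_v\vee\neg x_{v'}$ with equal probability. Synchronous updates converge without pins, but $k=1$. With negative cycles, our lower bounds therefore apply to convergence under all delays and need not apply to synchronous convergence.

For a second example, take $n/2$ isolated nodes with activating self-loops and $n/2$ with inhibiting self-loops. Let each rule be its literal with probability $1/2$, and each constant with probability $1/4$. This ensemble is damped, but $Z=(3/4)^{n/2}<1$. The upper bound of Theorem 2(b) thus fails if negative cycles are allowed.

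## VII. Conclusions and Future Work

This paper studied control kernels for arbitrary signed wiring and additive random rules. The expected number of cycles in a pointer graph is always a lower bound on the expected kernel size. For damped ensembles it determines that size up to a constant, and a polynomial-time algorithm attains this bound. When there is also no negative cycle, the pooled mean kernel size is within constant factors of the logarithm of the expected number of fixed points.

Three questions remain open. The first is whether $Z$ can be replaced by the number of fixed points of the individual network. The second is whether an algorithm that inspects the rules more closely can achieve a polylogarithmic ratio without damping. The third is how to approximate the synchronous optimum in the presence of negative feedback.
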